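# A FOURTH-ROOT LAW FOR UP-AND-DOWN EXPERIMENTS WITH A SELF-ADJUSTING STEP

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** A trial at level $x$ gives the response 1 with probability $F(x)$ and the response 0 otherwise, where $F$ is an unknown distribution function. The levels are chosen sequentially, in order to locate the point $\theta$ at which $F(\theta)=\alpha$. Dixon and Mood [4] moved the level one step after each response. Derman [3] showed that a randomized form of their rule finds any quantile to within one step, with no parametric assumption. His rule is a Markov chain with stationary transition probabilities, and its accuracy is limited by the step chosen at the outset. Robbins and Monro [12] reach $\theta$ itself, but they count the trials and shorten the step on a prescribed schedule. Kesten [10] counts reversals instead.

Many rules dispense with counting and multiply the step by a factor determined by the last few responses. Those of Taylor and Creelman [14] and Jayant [8] are examples. Plakhov and Cruz [11] studied such a scheme for real-valued observations, with factors $u>1>d$ and a ceiling on the step. For symmetric noise they found divergence when $ud>1$, and convergence, though not necessarily to the root, when $ud<1$. We ask whether any rule that does not count can be consistent, and if so how fast it can be.

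By a *staircase* we mean a procedure that remembers a level $x_n$, a step $h_n>0$, and one of finitely many states $s_n$. After the response $y_n$ at $x_n$, it draws a triple $(s_{n+1},b,\lambda)$, with $\lambda>0$, from a finitely supported distribution depending only on $(s_n,y_n)$, and puts

$$x_{n+1}=x_n+bh_n,\qquad h_{n+1}=\lambda h_n. \tag{1}$$

The initial values are fixed, and states that cannot be reached are discarded. The rules of [3], [4], [8] and [15] have this form.

The staircase we propose uses, at each level, a signal "high" or "low". For $\alpha=\frac12$ the signal is high when a single response is 1. For $\frac12<\alpha<1$ we combine the devices of [3] and [15]. Choose an integer $d\ge1$ and $0\le\gamma\le1$ with $\gamma\alpha^d+(1-\gamma)\alpha^{d+1}=\frac12$, and make $d+1$ trials. The signal is high if all the responses are 1, high with probability $\gamma$ if only the last is 0, and low otherwise. The case $0<\alpha<\frac12$ is symmetric. In each case the probability $G(x)$ of a high signal is a distribution function, and $G(\theta)=\frac12$.

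Start from any bounded interval. In each round obtain fresh signals at the two ends of the current interval $[l,r)$ and at its midpoint $x$, and replace the interval by

$$
\begin{array}{ll}
[2l-r,\ r) & \text{if both ends are high,}\\
[l,\ 2r-l) & \text{if both ends are low,}\\
[l,\ x) & \text{if the ends differ and the midpoint is high,}\\
[x,\ r) & \text{if the ends differ and the midpoint is low.}
\end{array} \tag{2}
$$

This is the elementary method of bracketing and bisecting a root, applied as though the signals were free of error. It is a staircase whose step is the length of the interval, and it uses no knowledge of the location or scale of $F$.

THEOREM 1. *Let $F$ be Lipschitz, with $F(\theta)=\alpha$ and $F'(\theta)>0$. Let $x_n$ be the midpoint after $n$ rounds of* (2), *and put $\beta=2G'(\theta)$. Then, for every initial interval,*

$$\beta n^{1/4}(x_n-\theta)\ \longrightarrow\ Z=WL^{-1/4}\quad\text{in distribution.}$$

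*Here $W$ and $L$ are independent, $W$ has density proportional to $e^{-w^4/2}$, and $L$ has density*

$$\frac{1}{\pi\sqrt2}\,s^{-7/4}\big[1-(1-s)_+^{3/4}\big],\qquad s>0.$$

*With probability 1 the sequence $x_n$ does not converge, but the median of $x_0,\dots,x_n$ converges to $\theta$.*

Now take an arbitrary staircase, and supply it with independent responses equal to 1 with probability $p$, $0<p<1$. Its states then form a Markov chain, whose closed irreducible classes do not depend on $p$. For each such class let $m(p)$ be the stationary mean of $\log\lambda$.

THEOREM 2. *Let $F$ be Lipschitz, with $0<F<1$ everywhere and $F(\theta)=\alpha$. Suppose that, for every real $t$, the level $x_n$ of a given staircase tends to $\theta+t$ in probability when the response curve is $F(x-t)$. Then*

(i) *in every closed class, $m(\alpha)=0$ and $m(p)\ge0$ for $0<p<1$;*

(ii) *there is no $t$ for which $n^{1/4}(x_n-\theta-t)$ tends to 0 in probability.*

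The levels tested in a round of (2) lie within $2|x_{n+1}-x_n|$ of its midpoint. Hence, for curves satisfying both sets of hypotheses, such as the normal and the logistic, $n^{-1/4}$ is exactly the best order of accuracy for the level of a consistent staircase. Knowing the shape of $F$ does not improve it. Counting the trials permits the order $n^{-1/2}$, so the theorems measure what counting is worth.

Condition (i) excludes familiar rules. If the step is multiplied by $u>1$ after like responses and by $d<1$ after unlike ones, (i) forces $\alpha=\frac12$ and $ud=1$. The step rule of [14], applied after each response and continued without limits, halves once per run and at $p=\frac12$ doubles on average at most half as often. It is therefore inconsistent. We do not claim that (i) is sufficient in general. Also, Theorem 2 concerns the level itself and not estimates computed from the whole record, and unlike [3] we allow arbitrarily fine levels.

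Earlier methods make bisection reliable by backtracking on a fixed tree, with a known margin of error [5], [9], or by sequential tests of unbounded length [16]. Rule (2) works for another reason. When the interval is short, the logarithm of its length is a random walk with upward drift proportional to $(G(x)-\frac12)^2$. The interval shrinks to almost nothing at many places, but only near $\theta$ does it stay short for long. A similar trapping mechanism is known in laser cooling [2]. The law of $L$ is the Dynkin–Lamperti law of index $\frac34$ for the length of a renewal interval [6, XIV.3]. With $G\equiv\frac12$ our chain would be a critical random walk on the affine group, as in [1]. The study of what a stationary rule with finitely many states can learn goes back to Hellman and Cover [7].

**2. Six lemmas.**

The first five lemmas concern (2), under the hypotheses of Theorem 1. We take $\theta=0$ and the initial length equal to 1. An interval $I=[l,r)$ has length $h=2^{-j}$, *depth* $j$, and *radius* $\rho=\max(|l|,|r|)$. Put $\mu=2G-1$. Then $\mu$ is Lipschitz, $\mu'(0)=\beta$, and $|\mu(x)|\ge c\min(|x|,1)$. Positive constants $c,C$ may change from line to line.

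The depth rises or falls by one in each round, and

$$P(\text{halving}\mid I)=\tfrac12\{1-\mu(l)\mu(r)\}\le\tfrac12+Ch^2, \tag{3}$$

because $\mu(l)\mu(r)$ is negative only if $l<0<r$. Fix $k_0$ so large that $\bar h=2^{-k_0}\le1/3200$ and, writing $\Delta$ for the change in one round,

$$E(\Delta h\mid I)\ge h/8\ge E(\Delta j\mid I)\qquad(j\ge k_0). \tag{4}$$

LEMMA 1. *Let $k\ge k_0$. Start from any interval of depth greater than $k$, and let $\tau$ be the first time the depth is $k$. Then $\tau$ is finite with probability 1, and $P(2^k\sum_{i<\tau}h_i>17m)\le2^{-m}$ for $m=1,2,\dots$.*

*Proof.* Until $\tau$, $j_i-h_i$ is a supermartingale that is bounded below and has increments of modulus at least 1. Hence $\tau$ is finite. Since $h_i\le2^{-k}$ for $i\le\tau$, (4) gives $E\,2^k\sum_{i<\tau}h_i\le8$. The partial sums of $2^kh_i$ therefore pass 16 with probability at most $\frac12$, and when they do so they are below 17. Apply the strong Markov property $m$ times. ∎

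For small $\epsilon>0$ put $q=1-\epsilon$, and define

$$v(A)=\sum_{i\ge0}q^iP(I_i\in A),\qquad \varphi_k(y)=2^k\,v(j=k,\ y\in I).$$

Thus $\epsilon v$ is the law of $I_N$, where $N$ is independent of the chain and $P(N=i)=\epsilon q^i$. Also $\int\varphi_k(y)\,dy=v(j=k)$. No constant below depends on $\epsilon$.

LEMMA 2. *There are numbers $Q=Q(\epsilon)\ge1$ such that*

$$v(j\le k_0)\le CQ,\qquad v(j=k)\le CQ\quad(k\ge k_0), \tag{5}$$

*and such that $\varphi_k\ge c_kQ$ on a fixed neighborhood of 0, for each $k\ge k_0$, with $c_k>0$.*

*Proof.* Let $\mathcal K=\{\rho\le R+1,\ j\le k_0\}$, where $R$ will be chosen large, and put $Q=v(\mathcal K)$. We may suppose that $I_0\in\mathcal K$. Consider the first $n$ rounds. Let $K$ be the expected number that begin in $\mathcal K$, and let $H=E\sum_{i<n}h_i$. We first show that $H\le C(1+K)$.

Let $V^+$ and $V^-$ be the expected sums of the increases and of the decreases of $\rho$, so that $V^-+E\rho_n=\rho_0+V^+$. Suppose that an interval is halved and, by symmetry, that its midpoint $x$ is non-negative. The lower half is kept with probability at least $\frac12$. If $x\ge h/8$, this lowers $\rho$ by at least $h/4$. If $x<h/8$, the lower half passes to $[x-h/4,x)$ in the next round with probability at least $\frac14$, and again $\rho$ has fallen by at least $h/4$.

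Let $H'$ be the part of $H$ coming from halvings. Treating the last round separately, and using $h\le2\rho$, we obtain $H'\le64V^-+4E\rho_n$. Summing the changes of $h$ gives $H=\frac32H'+Eh_n-1$. Hence

$$H\le96(\rho_0+V^+). \tag{6}$$

In one round $\rho$ changes by at most $h$. Suppose that $\rho=r>R$. Extension to the right has probability at most $1-G(R)$. Extension to the left raises $\rho$ only if $l<0$. It then raises $\rho$ by $2|l|$ and has probability at most $G(l)$, while $h\ge\max(R,2|l|)$. For $R$ large, therefore, the expected increase is at most $h/400$ whenever $\rho>R$. The rounds that begin in $\mathcal K$ contribute at most $CK$ to $V^+$.

There remain the rounds with $\rho\le R$ and $j>k_0$. Let $f=\psi(\rho)\min(h,\bar h)$, where $\psi$ is 1 on $[0,R]$, 0 beyond $R+1$, and linear between. If $j>k_0$, then (4) gives $E(\Delta f\mid I)\ge\psi(\rho)h/8-\bar hh$. If $j\le k_0$, then $\Delta f\ge-\bar h1_{\mathcal K}$. Since $0\le f\le\bar h$, the rounds in question contribute at most $8\bar h(1+H+K)$ to $H$, and so to $V^+$. Altogether $V^+\le H/200+C(1+K)$, and (6) gives $H\le C(1+K)$.

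Averaging over $n$ with weights $\epsilon q^{n-1}$ proves the first part of (5). Each passage from depth $k+1$ to $k$ is preceded by its own passage from $k$ to $k+1$. By (3), then, $v(j=k+1)\le(1+C4^{-k})\,v(j=k)$, and the second part follows.

Finally, let $\frac14\le G(y)\le\frac34$. A high signal at a point above $y$ has probability at least $\frac14$, and so has a low signal at a point not above $y$. A bounded number of such signals carries any interval of $\mathcal K$ to an interval of depth $k$ containing $y$. This proves the last assertion. ∎

The next lemma says that short intervals are spread evenly near $\theta$. Put $w_k=k^{-20}$ and $J=\lceil10\log_2(1/\epsilon)\rceil$.

LEMMA 3. *We have $cQ\le\varphi_J(0)\le CQ$. As $\epsilon\to0$, $\varphi_J(y)/\varphi_J(0)\to1$ uniformly for $|y|\le w_J$.*

*Proof.* Let $k_1$ be a large constant, let $k_1\le k<J$, and let $\varphi_k^*$ be the supremum of $\varphi_k$ on $[-w_k,w_k]$. By a *path* we mean a finite sequence of moves that starts at depth $k$, thereafter stays at greater depths, and ends at depth $k+1$. Decomposition at the last visit to depth $k$ gives

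$$\varphi_{k+1}(y)=2^{k+1}\sum_{I:\,j=k}v(I)\sum_\omega q^{|\omega|}P_I(\omega)\,1\{y\in\omega I\}, \tag{7}$$

where $|\omega|$ is the number of moves in the path $\omega$ and $\omega I$ is its final interval. Call $\omega$ *short* if $|\omega|\le k^{10}$, and *long* otherwise.

If the four moves were equally likely, the depth would be a simple random walk. It follows that the weights $4^{-|\omega|}$ sum to 1, and that their sum over the long paths is $O(k^{-5})$. The first move of a path selects a half of $I$. The remaining moves translate that half by an amount $D$ that depends on those moves alone. Let $\nu_k$ be the law of $D$ under the weights $4^{-|\omega|}$, and let $\nu_k'$ be the part of $\nu_k$ due to short paths.

Let $|y|\le w_{k+1}$. A short path that ends in an interval containing $y$ stays within $(k^{10}+1)2^{-k}$ of $y$, and hence in $[-w_k,w_k]$. Each of its moves has probability $\frac14(1+O(w_k))$. For small $\epsilon$, therefore,

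$$q^{|\omega|}P_I(\omega)=(1+O(k^{-10}))\,4^{-|\omega|}.$$

Of two paths that differ only in the first move, exactly one ends in an interval containing $y$ if $y-D\in I$, and neither does otherwise. The short paths thus contribute to (7) the amount

$$(1+O(k^{-10}))\,(\varphi_k*\nu_k')(y), \tag{8}$$

which involves only values of $\varphi_k$ on $[-w_k,w_k]$.

Next consider long paths from intervals $I$ within distance $k^22^{-k}$ of $y$. By (3), $\sum_\omega P_I(\omega)\le1+C4^{-k}$, since this sum is the expected number of visits to depth $k+1$ before the depth is again at most $k$. The short paths from $I$ stay in $[-w_k,w_k]$ and account for $1-O(k^{-5})$ of the sum. So the long ones account for $O(k^{-5})$. Each such $I$ contains one of $O(k^2)$ points of the grid $y+2^{-k}\mathbb Z$, all lying in $[-w_k,w_k]$. These terms of (7) therefore total $O(k^{-3}\varphi_k^*)$.

For a more distant $I$, a path can reach $y$ only if the sum $2^k\sum h_i$ of Lemma 1 exceeds $k^2$. The number of visits to depth $k+1$ is at most twice that sum. By Lemma 1 and (5), these terms total at most $C2^ke^{-ck^2}Q$.

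We conclude that $\varphi_{k+1}^*+Q\le(1+Ck^{-3})(\varphi_k^*+Q)$. By (8) alone, the infimum of $\varphi_{k+1}$ on $[-w_{k+1},w_{k+1}]$ is at least $1-Ck^{-5}$ times that of $\varphi_k$ on $[-w_k,w_k]$. Lemma 2 supplies both bounds at $k=k_1$. Hence $cQ\le\varphi_k\le CQ$ on $[-w_k,w_k]$ for $k_1\le k\le J$.

It follows that $\varphi_{k+1}=\varphi_k*\nu_k'+O(k^{-3}Q)$ on $[-w_{k+1},w_{k+1}]$. By iteration,

$$\varphi_J=\varphi_k*\nu_k'*\cdots*\nu_{J-1}'+O(k^{-2}Q)\qquad\text{on }[-w_J,w_J].$$

Now $\varphi_k$ is a combination of indicators of intervals, with total weight at most $C2^kQ$. Therefore

$$|\varphi_J(y)-\varphi_J(0)|\le CQ(2^k\Gamma+k^{-2})\qquad(|y|\le w_J),$$

where $\Gamma$ is the largest mass that $\nu_k*\cdots*\nu_{J-1}$ gives to a closed interval of length $w_J$.

For fixed $k$ and $m$, the upper limit of $\Gamma$ as $\epsilon\to0$ is at most the largest atom of $\nu_k*\cdots*\nu_{k+m-1}$. By the Kolmogorov–Rogozin inequality [13], a convolution of laws with largest atoms $p_i$ has no atom exceeding $C\{\sum(1-p_i)\}^{-1/2}$. The $\nu_k$ are rescalings of a single non-degenerate law, so this bound is $O(m^{-1/2})$. Thus $\Gamma\to0$. Let $\epsilon\to0$ and then $k\to\infty$. ∎

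LEMMA 4. *As $\epsilon\to0$, the pair $(\beta\epsilon^{-1/4}x_N,\ \epsilon^{1/2}j_N)$ converges in distribution to the law with density proportional to*

$$\exp\{-t(u^2+\sqrt{u^4+2})\},\qquad -\infty<u<\infty,\ t>0. \tag{9}$$

*Moreover, for each fixed $\eta>0$,*

$$v(j\le J)+v(|x|>\eta)=O(\epsilon^{-3/4}\log(1/\epsilon)). \tag{10}$$

*Proof.* Decompose the part of $v$ on $\{j>J\}$ at the last visit to depth $J$. Let $I$ be the interval at that visit, let $y\in I$, and put $a=\mu(y)^2$. Times more than $\epsilon^{-2}$ after the visit have total weight smaller than any power of $\epsilon$. Before then, as long as the depth exceeds $J$, all intervals lie within $C\epsilon^8$ of $y$. By (3), the depth can be coupled over this period with a walk that rises with probability $(1-a)/2$ and falls otherwise. The coupling fails with probability $O(\epsilon^6)$.

Start this walk at 0, and let $g(m)$ be its expected discounted number of visits to $m\ge1$ before it is again non-positive. With $g(0)=1$, the sequence is summable and satisfies

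$$g(m)=\tfrac q2\{(1-a)g(m-1)+(1+a)g(m+1)\}.$$

Hence $g(m)=z^m$, where $z=z(y)$ is given, for small $\epsilon$, by

$$1-z=\frac{qa-\epsilon+\sqrt{1-q^2+q^2a^2}}{q(1+a)}\ \ge\ \frac{a+\sqrt\epsilon}{4}. \tag{11}$$

Let $f(x,j)$ be bounded by 1 and Lipschitz in $x$ with constant $O(\epsilon^{-1/4})$. Averaging over $y\in I$ and summing over $I$, we obtain

$$\int_{j>J}f\,dv=\int\varphi_J(y)\sum_{m\ge1}z(y)^mf(y,J+m)\,dy+O(\epsilon^5Q). \tag{12}$$

By (5), $v(j\le J)\le CJQ$. By (5) and (11), the range $|y|>w_J$ contributes $O(Qw_J^{-2})$ to (12). Both amounts are $o(Q\epsilon^{-1/4})$. On $|y|\le w_J$ put $y=\epsilon^{1/4}u/\beta$. Then

$$\epsilon^{-1/2}(1-z)\to u^2+\sqrt{u^4+2},\qquad \epsilon^{-1/2}(1-z)\ge c(1+u^2).$$

By Lemma 3 and dominated convergence, the measure $\beta\epsilon^{1/4}v/\varphi_J(0)$, expressed in the scaled variables, converges weakly to the finite measure with density (9). Normalization gives the first assertion.

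Since $v$ has mass $1/\epsilon$, we also obtain $Q=O(\epsilon^{-3/4})$. By (11), the range $|y|>\eta/2$ contributes $O(Q)$ to (12). This proves (10). ∎

The following lemma permits the passage from a random number of rounds to a fixed one.

LEMMA 5. *Let $f$ be Lipschitz, $0\le f\le1$, and put $e_n(i)=Ef(\beta n^{1/4}x_i)$. Then*

$$\lim_{\zeta\downarrow0}\ \limsup_{n\to\infty}\ \max_{0\le s\le\zeta n,\ s\text{ even}}|e_n(n+s)-e_n(n)|=0.$$

*Proof.* Fix $\eta>0$. Apply Lemma 4 with $\epsilon$ equal to a large multiple of $1/n$. It shows that there are constants $B,b>0$ with the following property. If $\tau$ is the first time at which $|x_i|\le Bn^{-1/4}$ and $j_i\ge b\sqrt n$, then $P(\tau\le n/2)\ge1-\eta$ for large $n$. Condition on the past at such a time $\tau\le n/2$.

Let $S_i$ be a walk from 0 with independent steps $\pm1$ of mean $-\mu(x_\tau)^2=O(n^{-1/2})$. Choose $0<\kappa<\frac14$ so small that, with $T=\lfloor\kappa n\rfloor$,

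$$P\big(\max_{i\le2T}|S_i|\ge b\sqrt n/2\big)\le\eta.$$

During the next $2T$ rounds, as long as the depth exceeds $b\sqrt n/2$, the intervals stay within $d_n=n2^{-b\sqrt n/2}$ of $x_\tau$. So the depth can be coupled with $j_\tau+S_i$ throughout these rounds, with the intervals so confined, except with probability $\eta+o(1)$.

By the local limit theorem for the binomial law, if $\zeta<\kappa$ is small enough, the laws of $S_T$ and $S_{T+s}$ differ by at most $\eta$ in total variation for large $n$ and all even $s\le\zeta n$. Hence copies of $I_{\tau+T}$ and $I_{\tau+T+s}$ can be coupled so that, except with probability $3\eta+o(1)$, they are translates of each other by at most $2d_n$.

Since $G$ is Lipschitz, two such intervals can be given the same move except with probability $O(d_n)$. They then remain translates by the same amount. Continue for $n-\tau-T$ rounds. This gives $|e_n(n+s)-e_n(n)|\le4\eta+o(1)$, uniformly in $s$. ∎

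The last lemma will be used for a general staircase.

LEMMA 6. *Let $(u_i,M_i)$ be an adapted sequence starting at a given point of the region $|u|<2$, $M>0$, and let $\sigma$ be its time of exit. Suppose that for $i<\sigma$, with expectations conditional on the past,*

$$|\Delta M|\le C_0,\quad|\Delta u|\le C_0e^{-M},\quad E(\Delta M)^2\ge1/C_0,\quad|E\Delta M|\le C_0(\delta^2+\delta e^{-M}). \tag{13}$$

*Let $\chi$ be Lipschitz, $0\le\chi\le1$, with $\chi(u)=0$ for $|u|\ge2$. Put*

$$T_\chi=\delta^2E\sum_{i<\sigma}(1-\delta^4)^i\chi(u_i).$$

*There are constants $B$ and $C$, depending only on $C_0$ and $\chi$, such that for all small $\delta$ we have $T_\chi\le C(1+\chi(u_0)M_0)$, and $T_\chi\ge1/C$ if $\chi(u_0)=1$ and $M_0\ge B$.*

*Proof.* By (13) and Taylor's formula, $Ee^{-\Delta M/2}\ge1+c$ for small $\delta$. Since $e^{-M_i/2}$ is bounded for $i\le\sigma$, it follows that

$$E\sum_{i<\sigma}e^{-M_i/2}\le C. \tag{14}$$

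Put $q=1-\delta^4$, $a=4C_0^2\delta^2$ and $w(M)=(1-e^{-aM})/a$. Then

$$w(M)-qEw(M+\Delta M)=\delta^4w(M)+qe^{-aM}\big\{\tfrac a2E(\Delta M)^2-E\Delta M+O(a^2)\big\}.$$

By (13), the right side is $\delta^2\Theta+O(e^{-M})$, where $\Theta$ lies between two positive constants. Let $f_i=\chi(u_i)w(M_i)$. Since $|w(M+\Delta M)|\le M+C$ and $|\Delta u|\le C_0e^{-M}$,

$$f_i-qE(f_{i+1}\mid\text{past})=\delta^2\Theta_i\chi(u_i)+O(e^{-M_i/2}).$$

The $f_i$ are bounded for fixed $\delta$, and $|f_\sigma|\le C$ when $\sigma$ is finite. Multiply by $q^i$, sum over $i<\sigma$, and use (14). The result is $cT_\chi-C\le f_0\le CT_\chi+C$. Finally, $w(M_0)\le M_0$, and $w(M_0)\ge B/2$ if $M_0\ge B$ and $\delta$ is small. ∎

**3. Application of lemmas.**

*Proof of Theorem* 1. The first marginal of (9) is the law of a variable $U$ with density proportional to $\sqrt{u^4+2}-u^2$. For $t>0$, the density of $t^{-1/4}Z$ at $u$ is a constant, independent of $t$, times

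$$\int_0^\infty s^{-3/2}e^{-u^4s/2}\big[t^{3/4}-(t-s)_+^{3/4}\big]\,ds.$$

Integration against $e^{-t}dt$ turns the bracket into a multiple of $1-e^{-s}$. The resulting integral is a multiple of $\sqrt{u^4+2}-u^2$. Thus $U$ has the law of $t^{-1/4}Z$ with $t$ an independent standard exponential variable.

Let $f$ and $e_n$ be as in Lemma 5, and let $\xi>0$. Lemma 4, with $q=e^{-\xi/n}$, gives

$$\frac1n\sum_{i\ge0}e^{-\xi i/n}e_n(i)\ \longrightarrow\ \xi^{-1}Ef(\xi^{1/4}U)=\int_0^\infty e^{-\xi t}Ef(t^{-1/4}Z)\,dt.$$

By the continuity theorem for Laplace transforms of measures [6, XIII.1],

$$\frac1n\sum_{n\le i\le(1+\zeta)n}e_n(i)\ \longrightarrow\ \int_1^{1+\zeta}Ef(t^{-1/4}Z)\,dt. \tag{15}$$

Take $\epsilon=1/n$. Then $|e_n(i+1)-e_n(i)|\le P(j_i\le J)+o(1)$ uniformly in $i$, and by (10) the sum of these differences over $i\le2n$ is $o(n)$. So in (15) each term with $i-n$ odd may be replaced by its predecessor. Divide by $\zeta$, let $\zeta\downarrow0$, and apply Lemma 5. We obtain $e_n(n)\to Ef(Z)$, which is the limit law.

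By Lemma 1 the depth is at most $k_0$ infinitely often. At each such time the midpoint moves by at least $\bar h/4$, so $x_n$ does not converge. By (10), the expected number of $i\le n$ with $|x_i|>\eta$ is $O(n^{3/4}\log n)$. Markov's inequality and the Borel–Cantelli lemma, applied along the powers of 2, show that the proportion of such $i$ tends to 0 with probability 1. Hence the median tends to $\theta$. ∎

*Proof of Theorem* 2. Since $0<F<1$, every finite sequence of admissible transitions has positive probability for every $t$. Conditioning on such a sequence preserves convergence in probability. We may therefore assume that the staircase starts at a state $s_*$ of a given closed class, and disregard the other classes.

A *loop* is a sequence of transitions from $s_*$ to $s_*$. It carries $(x,h)$ to $(x+bh,\lambda h)$ for some $b$ and $\lambda$. Call it *contracting* if $\lambda<1$. Repetition of a contracting loop drives the step to 0 and the level to $x+ah$, where $a=b/(1-\lambda)$.

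Since the class is finite and irreducible, $m(p)$ is smooth on $(0,1)$, and there are smooth functions $\kappa_p(s)$ of $p$ satisfying Poisson's equation

$$E_p\{\log\lambda+\kappa_p(s_{n+1})-\kappa_p(s_n)\mid s_n\}=m(p).$$

Put $M=-\log h-\kappa_p(s)$ with $p=F(x-t)$. Here $p$ is truncated to a compact subinterval of $(0,1)$ that has the values under discussion in its interior. Then $M=-\log h+O(1)$, and $M$ has bounded increments. Where the truncation is inactive, the Lipschitz condition gives

$$E(\Delta M\mid\text{past})=-m(F(x-t))+O(h). \tag{16}$$

*The function $m$ is non-negative.* Otherwise $m(p)<0$ for some $p\ne\alpha$, and so a contracting loop exists. Let $x^*$ be the limit of the level when this loop is repeated from the start, and choose $t$ with $F(x^*-t)=p$. Take a small neighborhood of $(x^*,0)$ in which the level is bounded away from $\theta+t$ and the drift (16) is at least $c>0$.

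Consider the process started in this neighborhood. By Azuma's inequality, with probability at least $\frac12$ we have $M_i\ge M_0+ci/2-C$ up to the time of exit, where $C$ does not depend on the starting point. On this event $\sum h_i\le Ce^{-M_0}$. So no exit occurs if the start is close enough to $(x^*,0)$. Repeating the loop leads to such a start with positive probability, contrary to consistency.

*The step tends to 0, and $m(\alpha)=0$.* Some transition has $b\ne0$, since otherwise the level would be constant. Hence, from any level near $\theta+t$, a move of size at least $ch$ occurs within a bounded number of trials with probability at least $c$. For $a_n=1$ or $a_n=n^{1/4}$ we conclude that

$$a_n(x_n-\theta-t)\to0\ \text{ in probability implies }\ a_nh_n\to0\ \text{ in probability.} \tag{17}$$

In particular $h_n\to0$ in probability. By (16), $E(M_{n+1}^+-M_n^+)\to-m(\alpha)$, where $M^+=\max(M,0)$. This limit cannot be negative, so $m(\alpha)=0$ and (i) is proved. Since $m$ is smooth, we also have

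$$0\le m(p)\le C(p-\alpha)^2\qquad\text{near }\alpha. \tag{18}$$

*There are two contracting loops with different values of $a$.* One contracting loop exists, for otherwise $h_n$ would be bounded away from 0. Suppose that all of them have the same $a$. They then preserve $x+ah$. Any loop becomes contracting when it is followed by enough repetitions of a contracting one, so every loop preserves $x+ah$. Every state leads to $s_*$ in boundedly many transitions, and hence $|x_n-x_0-ah_0|\le Ch_n$ for all $n$. Thus $x_n\to x_0+ah_0$ in probability for every $t$, which is impossible.

*Proof of* (ii). Take $\theta+t=0$, and suppose that $n^{1/4}x_n\to0$ in probability. Fix a large $n$. Put $\delta=n^{-1/4}$, $q=1-1/n$ and $u=x/\delta$, and add $\log\delta$ to $M$, so that $h$ is of exact order $\delta e^{-M}$. From now on we observe the process only at multiples of an integer $\ell$. We choose $\ell$ so that, from every state, some sequence of $\ell$ transitions raises $M$ by at least 1. By (16) and (18), the observed process satisfies (13) in the region $|u|<2$, $M>0$, with $C_0$ independent of $n$.

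By a *descent* we mean a shortest passage to $s_*$ followed by repetitions of one of the two loops just found. Choose $B_0$ so large that, when $M\ge B_0$, an observed step changes $u$ by less than $\frac12$, and either descent keeps $M$ positive and changes $u$ by less than $\frac14$.

An *episode* begins when, no episode being in progress, we have $|u|\le1$ and $M\ge B_0$. It ends at the exit from the region $|u|<2$, $M>0$. For large $n$ none begins at time 0. So at the beginning of an episode either $M\le B_0+C_0$ or $|u|\ge\frac12$.

In the first case, the limits of $u$ along the two descents differ by at least a fixed positive amount. In the second, both limits have modulus at least $\frac14$. Hence there is a constant $\eta$, $0<\eta\le\frac1{12}$, such that in either case one limit has modulus at least $3\eta$. For any fixed $B$, the episode follows that descent with probability at least $c_B>0$ until, after a bounded time,

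$$2\eta\le|u|\le\tfrac32,\qquad M\ge B.$$

Apply the upper bound of Lemma 6 at the beginning of the episode, with $\chi=1$ on $|u|\le\eta$ and $\chi=0$ on $|u|\ge2\eta$. There $\chi(u)M\le B_0+C_0$. So the expected discounted time that the episode spends in $|u|\le\eta$ is at most $C\delta^{-2}$.

Apply the lower bound after the descent, with $\chi=1$ on $2\eta\le|u|\le\frac32$, and $\chi=0$ on $|u|\le\eta$ and on $|u|\ge2$. It shows that the expected discounted time that the episode spends in $|u|>\eta$ is at least $c\delta^{-2}$.

Every time at which $|u|\le\eta$ and $M\ge B_0$ belongs to an episode. Summing over the episodes gives

$$\sum_{i\ge0}q^iP(|u_i|\le\eta,\ M_i\ge B_0)\ \le\ C\sum_{i\ge0}q^iP(|u_i|>\eta),$$

with $C$ independent of $n$. By our supposition and (17), the left side is $n+o(n)$ and the right side is $o(n)$. This contradiction completes the proof. ∎

REFERENCES

[1] M. BABILLOT, P. BOUGEROL AND L. ELIE, "The random difference equation $X_n=A_nX_{n-1}+B_n$ in the critical case," *Ann. Probab.*, Vol. 25 (1997), pp. 478-493.

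[2] F. BARDOU, J.-P. BOUCHAUD, A. ASPECT AND C. COHEN-TANNOUDJI, *Lévy Statistics and Laser Cooling*, Cambridge University Press, 2002.

[3] C. DERMAN, "Non-parametric up-and-down experimentation," *Ann. Math. Stat.*, Vol. 28 (1957), pp. 795-798.

[4] W. J. DIXON AND A. M. MOOD, "A method for obtaining and analyzing sensitivity data," *J. Amer. Stat. Assn.*, Vol. 43 (1948), pp. 109-126.

[5] U. FEIGE, P. RAGHAVAN, D. PELEG AND E. UPFAL, "Computing with noisy information," *SIAM J. Comput.*, Vol. 23 (1994), pp. 1001-1018.

[6] W. FELLER, *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd ed., John Wiley & Sons, New York, 1971.

[7] M. E. HELLMAN AND T. M. COVER, "Learning with finite memory," *Ann. Math. Stat.*, Vol. 41 (1970), pp. 765-782.

[8] N. S. JAYANT, "Adaptive delta modulation with a one-bit memory," *Bell System Tech. J.*, Vol. 49 (1970), pp. 321-342.

[9] R. M. KARP AND R. KLEINBERG, "Noisy binary search and its applications," *Proc. 18th ACM-SIAM Symposium on Discrete Algorithms* (2007), pp. 881-890.

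[10] H. KESTEN, "Accelerated stochastic approximation," *Ann. Math. Stat.*, Vol. 29 (1958), pp. 41-59.

[11] A. PLAKHOV AND P. CRUZ, "A stochastic approximation algorithm with multiplicative step size adaptation," arXiv:math/0503434 (2005).

[12] H. ROBBINS AND S. MONRO, "A stochastic approximation method," *Ann. Math. Stat.*, Vol. 22 (1951), pp. 400-407.

[13] B. A. ROGOZIN, "An estimate for concentration functions," *Theory Probab. Appl.*, Vol. 6 (1961), pp. 94-97.

[14] M. M. TAYLOR AND C. D. CREELMAN, "PEST: Efficient estimates on probability functions," *J. Acoust. Soc. Amer.*, Vol. 41 (1967), pp. 782-787.

[15] G. B. WETHERILL AND H. LEVITT, "Sequential estimation of points on a psychometric function," *Brit. J. Math. Stat. Psychol.*, Vol. 18 (1965), pp. 1-10.

[16] Y. YU, M. BANERJEE AND Y. RITOV, "The root finding problem revisited: Beyond the Robbins-Monro procedure," arXiv:2508.17591 (2025).
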